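\documentclass[runningheads]{llncs}

\usepackage{amsmath,amssymb}
\usepackage[ruled,noend]{algorithm2e}
\usepackage{hyperref}

\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Da}{D_{\mathrm{avg}}}
\newcommand{\Ca}{C_{\mathrm{avg}}}
\newcommand{\eps}{\varepsilon}

\title{On the Unavoidable Explanation Redundancy of Decision Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Unavoidable Explanation Redundancy of Decision Trees}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A path in a decision tree (DT) can be much longer than a PI-explanation, i.e.\ a
subset-minimal set of literals that entails the prediction. Izza, Ignatiev and
Marques-Silva proved this for individual paths. This paper determines how much
redundancy can be forced in \emph{every} DT for a classifier and on \emph{almost
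all} of feature space. For $n$ binary features the answer is
$n-(1+o(1))\sqrt{2n\log_2 n}$ redundant literals per path, and the largest ratio
between path length and explanation size that can be forced is
$(1+o(1))\,n/(4\log_2 n)$. Each bound is attained by a monotone classifier with
two classes of equal size, and every classifier has a DT that meets it. The same
expressions give the largest difference and the largest ratio between the average
DT depth and the average certificate size of a Boolean function. All four
results follow from tight trade-offs between explanation size and path length.
\end{abstract}

\section{Introduction} \label{sec:intro}

A decision tree (DT) supplies a justification with each prediction, namely the
path that the instance follows. This is a main reason why DTs are regarded as
interpretable~\cite{breiman}. Izza, Ignatiev and Marques-Silva~\cite{iim20}
showed that the justification can be far from minimal: an irreducible DT on $n$
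features can have a path with $n$ literals that contains a PI-explanation of
constant size. They later showed that arbitrarily redundant paths occur in DTs of
minimum size as well~\cite{iim22}.

These theorems assert that a bad path exists. They leave open how many instances
follow such paths, and whether another DT for the same classifier would serve
most instances well. Work on average-case query complexity gives a partial
answer~\cite{ahku,lwy}. For example, there are functions whose smallest
explanations have average size $\Theta(\log n)$, while the best DT has average
path length $\Theta(n/\log^2 n)$.

This paper gives an asymptotically exact answer. Logarithms are in base 2, and we
write
\[
  \Delta(n,k)=\frac nk\log\frac nk .
\]
Let $k\ge(1+\gamma)\log n$ for a constant $\gamma>0$, and let
$k=o(\sqrt n\log n)$. We show that there is a monotone classifier, with two
classes of equal size, such that the following holds in every DT that computes
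it. For almost all points of feature space, every PI-explanation has exactly $k$
literals, whereas the path has at least
\[
  n-(1+o(1))\,\Delta(n,k)
\]
literals. We also show that no classifier forces longer paths, even in the
constant in front of $\Delta$. For instance, explanations of size $100\log n$ can
force paths that test about 99\% of the features. Optimizing over $k$, the
largest unavoidable difference and the largest unavoidable ratio between path
length and explanation size are
\[
  n-(1+o(1))\sqrt{2n\log n}
  \qquad\text{and}\qquad
  (1+o(1))\,\frac{n}{4\log n}.
\]
The same two values are obtained when averages over feature space replace almost
all points. In particular, the average DT depth can be linear in $n$ when the
average certificate size is logarithmic.

Section~\ref{sec:prelim} fixes notation and reviews related work.
Section~\ref{sec:lower} proves the lower bounds, using random DNF formulas.
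Section~\ref{sec:upper} constructs DTs with short paths for an arbitrary
classifier. Section~\ref{sec:tight} combines the two into the main results,
Theorems~\ref{thm:typical} and~\ref{thm:average}, and Section~\ref{sec:conc}
concludes.

\section{Preliminaries} \label{sec:prelim}

\paragraph{Classification problems.}
The set of features is $\F=\{1,\dots,n\}$, and feature space is
$\mathbb{F}=\{0,1\}^n$. A \emph{classifier} is a non-constant function
$\mu:\mathbb{F}\to\{0,1\}$. It is \emph{monotone} if $\x\le\y$ (coordinatewise)
implies $\mu(\x)\le\mu(\y)$, and \emph{balanced} if each class has $2^{n-1}$
points. Probabilities and expectations over a point $\x$ refer to the uniform
distribution. \emph{Almost all} points means all but an $o(1)$ fraction of
$\mathbb{F}$, as $n\to\infty$. The $o(1)$ terms never depend on the tree or on
the classifier. We write $r^+=\max(r,0)$.

\paragraph{Decision trees.}
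A literal has the form $(x_i=0)$ or $(x_i=1)$. A \emph{term} is a set of literals
on distinct features, read as their conjunction. Each non-terminal node of a DT
$\T$ tests one feature, and each terminal node holds a class. No feature is
tested twice along a path. We identify a path with its set of literals, and we
let $d_\T(\x)$ be the number of literals in the path consistent with $\x$.

\paragraph{PI-explanations and redundancy.}
A \emph{PI-explanation}~\cite{scd} of $\x$ is a subset-minimal term that is
satisfied by $\x$ and entails the class $\mu(\x)$. Let $c_\mu(\x)\ge1$ be the
smallest size of a PI-explanation of $\x$, also known as the certificate size of
$\x$. The path of $\x$ entails $\mu(\x)$, so it contains a PI-explanation.
Reducing the path to a PI-explanation deletes at most $d_\T(\x)-c_\mu(\x)$
literals, and exactly that many if all PI-explanations of $\x$ have the same
size. We also define
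\[
  \Ca(\mu)=\Ex_\x\,c_\mu(\x),\qquad
  \Da(\mu)=\min_{\T\text{ computes }\mu}\Ex_\x\,d_\T(\x).
\]

\begin{example} \label{ex:pairs}
The function used in~\cite[Proposition~1]{iim20} is
$\bigvee_{i=1}^{n/2}(x_{2i-1}\land x_{2i})$. In the DT that examines the pairs in
turn, the point $(1,0,\dots,1,0,1,1)$ has a path with $n$ literals and a
PI-explanation with two. However, examining a pair takes $3/2$ tests on average
and ends the path with probability at least $1/4$. Hence the average path length
is at most $6$ for every $n$, and long paths cover a vanishing part of feature
space.
\end{example}

\paragraph{Probabilistic tools.}
Besides the inequalities of Markov and Chebyshev, we use four standard facts.
\begin{description}
\item[(F1)] Maclaurin's inequality~\cite{hlp}. If $w_1,\dots,w_n\ge0$ and $S$ is
  a uniformly random $k$-subset of $\{1,\dots,n\}$, then
  $\Ex\prod_{i\in S}w_i\le(\frac1n\sum_i w_i)^k$.
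\item[(F2)] A Chernoff bound. If $Y$ is a sum of independent random variables
  with values in $[0,\beta]$, then $\Pr[Y>2\,\Ex Y+\beta y]\le e^{-y}$. This
  follows from $\Ex\,e^{Y/\beta}\le e^{(e-1)\Ex Y/\beta}$.
\item[(F3)] Kolmogorov's inequality. For $n$ independent fair bits, the
  probability that for some $j$ the number of ones among the first $j$ bits
  differs from $j/2$ by more than $\lambda$ is at most $n/(4\lambda^2)$.
\item[(F4)] The Lov\'asz local lemma~\cite{as}. Let each of finitely many events
  $A_j$ be determined by some variables from a family of independent variables.
  Write $j'\sim j$ if $j'\ne j$ and $A_j,A_{j'}$ share a variable. If there are
  $\xi_j\in[0,1)$ with $\Pr[A_j]\le\xi_j\prod_{j'\sim j}(1-\xi_{j'})$ for all
  $j$, then with positive probability no $A_j$ occurs.
\end{description}

\paragraph{Related work.}
Explanation redundancy was introduced in~\cite{iim20} and developed
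in~\cite{iim22}. The experiments of~\cite{iim20} measure the share of feature
space covered by redundant paths, which is the measure adopted here.

In the worst case, optimal DT depth is at most the square of certificate
size~\cite{bdw}. Allen, Hellerstein, Kletenik and \"Unl\"uyurt~\cite{ahku} showed
that $\Da$ can nevertheless be exponentially larger than $\Ca$. Li, Wu and
Yang~\cite{lwy} analyze the disjunction of $w2^w$ disjoint terms of size $w$, for
which $\Ca=\Theta(\log n)$ and $\Da=\Theta(n/\log^2 n)$. They also construct DNFs
of width $w$ with $\Da=n(1-\log n/\Theta(w))$. Width limits only the explanations
of class $1$, so the latter statement does not bound $\Ca$.
K\"ohler-Schindler and Steif~\cite{kss} compare both measures with other
average-case measures. We are not aware of earlier functions with $\Ca=O(\log n)$
and $\Da=\Omega(n)$, or of tight bounds on either the difference or the ratio.

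Several ingredients of our proofs have precedents. Testing a short term until one
of its literals fails is a step of the algorithm in~\cite{ahku}. Testing random
features in order to simplify a function is used in~\cite{lwy}, and so is
balancing a function by a majority vote with its dual. Lemma~\ref{lem:tree}
adapts an idea from the classical query lower bound of Yamakawa and
Zhandry~\cite{yz}: few candidates ever become almost fully queried, and each of
them is unlikely to pass its remaining tests.

\section{Every Decision Tree May Be Redundant Almost Everywhere}
\label{sec:lower}

This section shows that small explanations can coexist with long paths in all DTs
for a classifier. Throughout, $k=k(n)$ is an integer such that, for some constant
$\gamma>0$,
\begin{equation} \label{eq:range}
  k\ge(1+\gamma)\log n
  \qquad\text{and}\qquad
  \ell:=\log(n/k)=\omega(\log\log n).
\end{equation}

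\begin{proposition} \label{prop:typical}
Let $k$ satisfy~\eqref{eq:range} and $k=o(\sqrt n\log n)$. There is a balanced
monotone classifier $\mu$ on $n$ features with the following property. For every
DT $\T$ computing $\mu$ and almost all $\x$, every PI-explanation of $\x$ has
exactly $k$ literals, and $d_\T(\x)\ge n-(1+o(1))\Delta(n,k)$.
\end{proposition}

\begin{proposition} \label{prop:average}
Let $k$ satisfy~\eqref{eq:range}. There is a classifier $g$ on $n$ features with
$\Ca(g)\le k+1$ and $\Da(g)\ge n-(1+o(1))\Delta(n,k)$.
\end{proposition}

Both classifiers come from a random DNF. The tree may depend on the formula, and
there are too many trees for a union bound. Instead, we establish a counting
property of the formula that does not mention trees (Lemma~\ref{lem:count}). We
then show that this property keeps every tree from getting close to a satisfied
term early (Lemma~\ref{lem:tree}).

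\paragraph{Parameters.}
Fix a constant $0<\eps<\min(1,\gamma)/4$, and assume throughout that $n$ is
sufficiently large. Put
\[
  \delta=\eps^2/48,\qquad t=3\ln n,\qquad
  s=\lceil(1+4\eps)\Delta(n,k)\rceil,\qquad a=\lceil n/2-\delta s\rceil .
\]
By~\eqref{eq:range} we have $s\to\infty$, $s<n$ and $k\le\delta n$. Hence
$a\le n/2$ and $a-k\ge(1/2-2\delta)n$. It suffices to prove both propositions
with $(1+o(1))s$ in place of $(1+o(1))\Delta(n,k)$ for each fixed $\eps$, since
$\eps$ can then be taken to $0$ sufficiently slowly with $n$.

For $s\le u\le n$, define
\[
  m(u)=uk/n,\qquad h(u)=\lfloor(1-\eps)m(u)\rfloor<k .
\]
Thus $m(u)$ is the expected number of features that a term of size $k$ shares
with a random set of $u$ features. We write $m$ and $h$ when $u$ is clear. Since
$u=m2^{\ell}$ and $\ell\le m/(1+4\eps)\le(1-2\eps)m$, we have
\begin{equation} \label{eq:small}
  u\,2^{-h}\le2m\,2^{-\eps m}
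  \qquad\text{and}\qquad
  m\ge\ell=\omega(\log\log n).
\end{equation}

\paragraph{Two random formulas.}
We draw a set $\Phi$ of terms of size $k$, and let $g$ be their disjunction.
\begin{itemize}
\item In the \emph{signed model}, each of the $2^k\binom nk$ terms of size $k$ is
  included independently with probability $t/\binom nk$.
\item In the \emph{monotone model}, each of the $\binom nk$ terms made of $k$
  literals $(x_i=1)$ is included independently with probability $t/\binom ak$.
\end{itemize}
For every $\x$ in the signed model, and for every $\x$ with at least $a$ ones in
the monotone model,
\begin{equation} \label{eq:zero}
  \Pr\nolimits_\Phi[g(\x)=0]\le e^{-t}=n^{-3}.
\end{equation}

For a term $\tau$ and $U\subseteq\F$, let $|\tau|_U$ be the number of literals of
$\tau$ whose feature is in $U$. We say that $\tau$ is \emph{live} at $(\x,U)$ if
$\x$ satisfies all the literals of $\tau$ whose feature is outside $U$.

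A \emph{window} is a pair $U\subseteq W\subseteq\F$ with $u=|U|\ge s$ and
$|W|\le(1+\delta)u$. In the signed model, every window is \emph{admissible} for
every $\x$. In the monotone model, a window is admissible for $\x$ if $\x$ has at
most $(n-|W|)/2+\delta s$ ones outside $W$. Let $N(\x,U,W)$ be the number of
$\tau\in\Phi$ that are live at $(\x,W)$ and have $|\tau|_U\le h(u)$. We call $\x$
\emph{sparse} if, for every window admissible for $\x$,
\[
  N(\x,U,W)\le B(u):=2t\,2^{h(u)}e^{-\eps^2m(u)/4}+3u\ln n .
\]

\begin{lemma} \label{lem:count}
In both models and for each $\x$, we have
$\Pr_\Phi[\x\text{ is not sparse}]\le2n^{-s}$.
\end{lemma}

\begin{proof}
Fix an admissible window, and write $N=N(\x,U,W)$ and $z=1-\eps$. We first show
that
\begin{equation} \label{eq:mean}
  \Ex N\le t\,(2/z)^h\Bigl(1-(\eps-12\delta)\frac un\Bigr)^k .
\end{equation}
In both models we bound the indicator of $j\le h$ by $(2/z)^{h-j}$.

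In the signed model, exactly $2^{|S\cap W|}$ of the terms on a $k$-set $S$ of
features are live at $(\x,W)$. Taking $S$ uniformly at random and using (F1),
\[
  \Ex N\le t\,(2/z)^h\,\Ex_S\bigl[z^{|S\cap U|}\,2^{|S\cap(W\setminus U)|}\bigr]
  \le t\,(2/z)^h\Bigl(1-(\eps-\delta)\frac un\Bigr)^k .
\]

In the monotone model, let $b$ be the number of features outside $U$ that belong
to $W$ or have value $1$ in $\x$. Admissibility and $s\le u$ give
$b\le(n-u)/2+2\delta u\le a-(1/2-3\delta)u$. Together with the bounds on $a$ and
$a-k$, this yields
\[
  \frac ba\le1-(1-6\delta)\frac un,
  \qquad
  \frac{u}{2(a-k)}\le(1+6\delta)\frac un .
\]
There are $\binom uj\binom b{k-j}$ possible terms that are live at $(\x,W)$ and
have $j$ features in $U$. From $\binom b{k-j}\le(b/a)^{k-j}\binom a{k-j}$ and
$\binom a{k-j}/\binom ak\le\frac{k!}{(k-j)!}(a-k)^{-j}$ we get
\[
  \binom uj\binom b{k-j}\Big/\binom ak
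  \le\binom kj\Bigl(\frac u{a-k}\Bigr)^j\Bigl(\frac ba\Bigr)^{k-j}.
\]
Multiplying by $t(2/z)^{h-j}$ and summing over $0\le j\le k$ gives
$\Ex N\le t(2/z)^h\bigl(\frac ba+\frac{zu}{2(a-k)}\bigr)^k$, which
implies~\eqref{eq:mean}.

Since $-(1-\eps)\ln(1-\eps)\le\eps-\eps^2/2$, we have
$z^{-h}\le e^{(\eps-\eps^2/2)m}$. As $12\delta=\eps^2/4$, it follows
from~\eqref{eq:mean} that $\Ex N\le t\,2^he^{-\eps^2m/4}$. By (F2),
$\Pr[N>B(u)]\le n^{-3u}$. There are at most $n^{2u}$ windows with $|U|=u$, and
$\sum_{u\ge s}n^{-u}\le2n^{-s}$. \qed
\end{proof}

\paragraph{From counting to arbitrary trees.}
Now fix $\Phi$ and any DT $\T$ on $\F$, which need not compute $g$. Complete $\T$
by testing, below each terminal node, all the remaining features in increasing
order. For a random $\x$, the $n$ values read by the completed tree are
independent fair bits. Let $U_u(\x)$ be the set of the last $u$ features that it
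tests on $\x$.

In the monotone model, we call $\x$ \emph{regular} for $\T$ if, for every $j$,
the number of ones among the first $j$ values read differs from $j/2$ by at most
$\delta s$. In the signed model, every point is regular. With $U=U_u(\x)$, define
\[
  V_u(\x)=\sum_{\substack{\tau\in\Phi\text{ live at }(\x,U)\\ |\tau|_U\le h(u)}}
  2^{-|\tau|_U}.
\]
This quantity measures how close the tree is to a satisfied term when $u$
features remain. In particular, $V_u(\x)\ge1$ if the first $n-u$ literals read
contain a term of $\Phi$.

\begin{lemma} \label{lem:tree}
For every $\Phi$, every $\T$ and every $u$ with $s\le u<n$,
\[
  \Ex_\x\bigl[V_u(\x)\cdot\mathbf{1}[\x\text{ is sparse and regular}]\bigr]
  \le e^{-\eps^2m(u)/5}.
\]
\end{lemma}

\begin{proof}
Let $u_0=u$ and $u_{i+1}=\min(n,\lfloor(1+\delta)u_i\rfloor)$, stopping at the
first index $r$ with $u_r=n$. Then $r=O(\log n)$. Write $h_i=h(u_i)$ and
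$W_i=U_{u_i}(\x)$. Let $G$ be the set of points with
$N(\x,W_i,W_{i+1})\le B(u_i)$ for all $i<r$. The windows $(W_i,W_{i+1})$ are
admissible when $\x$ is regular, so $G$ contains all the points that are sparse
and regular.

Let $Z(\x)$ be the number of $\tau\in\Phi$ that are satisfied by $\x$ and have
$|\tau|_{W_0}\le h_0$. The first $n-u$ tests determine the sets $W_i$ and the
values outside $W_0$. Hence they determine whether $\x\in G$. Conditioned on
these tests, the expectation of $Z$ is $V_u$. Therefore
$\Ex[V_u\mathbf{1}_G]=\Ex[Z\mathbf{1}_G]$.

Let \emph{phase $i$} consist of the tests of the features in
$W_{i+1}\setminus W_i$. A test in phase $i$ \emph{nominates} $\tau\in\Phi$ if it
lowers the number of untested features of $\tau$ from $h_i+1$ to $h_i$, and no
test so far, including this one, has falsified a literal of $\tau$.

Every term $\tau$ counted by $Z$ is nominated in some phase. Indeed, take the
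largest $i<r$ with $|\tau|_{W_i}\le h_i$. Then $|\tau|_{W_{i+1}}>h_i$: if $i+1<r$
this follows from maximality and $h_{i+1}\ge h_i$, and if $i+1=r$ it follows from
$k>h_i$. Since $\x$ satisfies $\tau$, some test in phase $i$ nominates it.

A term nominated in phase $i$ is live at $(\x,W_{i+1})$ and has at most $h_i$
features in $W_i$. So for $\x\in G$, phase $i$ has at most $B(u_i)$ nominees.
List them in the order of nomination, breaking ties by a fixed order on $\Phi$.
When the $j$-th nominee appears, it is determined by the tests made so far, and
it has exactly $h_i$ untested features. Thus the probability that the $j$-th
nominee exists and is satisfied by $\x$ is at most $2^{-h_i}$. Summing over $i$
and $j\le B(u_i)$, and using~\eqref{eq:small},
\[
  \Ex[Z\mathbf{1}_G]\le\sum_{i<r}B(u_i)2^{-h_i}
  \le\sum_{i<r}\Bigl(2t\,e^{-\eps^2m(u_i)/4}
      +6\,m(u_i)\,2^{-\eps m(u_i)}\ln n\Bigr).
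\]
Since $m(u_i)\ge m(u)$, the right-hand side is $O(\log^2n)\,e^{-\eps^2m(u)/4}$.
This is at most $e^{-\eps^2m(u)/5}$, because $m(u)=\omega(\log\log n)$. \qed
\end{proof}

\paragraph{Monotone classifiers.}
For a monotone formula, a path can entail class $1$ only by containing a term, so
Lemma~\ref{lem:tree} applies directly. One additional feature balances the two
classes.

\begin{proof}[of Proposition~\ref{prop:typical}]
We construct a classifier with $n+1$ features and explanations of size $k+1$.
This suffices, since shifting $n$ and $k$ by one preserves the hypotheses (with a
smaller $\gamma$) and changes $\Delta$ by a factor $1+o(1)$.

Use the monotone model. By Lemma~\ref{lem:count} and~\eqref{eq:zero}, we can fix
$\Phi$ so that at most a fraction $2n^{-s}+n^{-3}$ of the points $\y\in\{0,1\}^n$
are not sparse, or have at least $a$ ones and $g(\y)=0$. From
$k=o(\sqrt n\log n)$ we get $s=\omega(\sqrt n)$. By (F3), for any tree, at most a
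fraction $n/(4\delta^2s^2)=o(1)$ of the points are not regular. Regular points
have at least $a$ ones. Hence almost all $\y$ satisfy $g(\y)=g(\bar\y)=1$, where
$\bar\y$ is the complement of $\y$. Define
\[
  \mu(x_0,\y)=\mathrm{Majority}\bigl(x_0,\;g(\y),\;\neg g(\bar\y)\bigr).
\]
This function is monotone. Complementing all its arguments complements its value,
so it is balanced.

Suppose $g(\y)=g(\bar\y)=1$, so that $\mu(1,\y)=1$. Let $E$ be a term satisfied
by $(1,\y)$, and let $(x_0',\y')$ be the least point that satisfies $E$. By
monotonicity, $E$ entails class $1$ iff $\mu(x_0',\y')=1$. Since $\y'\le\y$, we
have $g(\overline{\y'})=1$, and so $\mu(x_0',\y')=x_0'\land g(\y')$. Thus $E$
entails class $1$ iff it contains $(x_0=1)$ and a term of $\Phi$. In particular,
every PI-explanation of $(1,\y)$ has exactly $k+1$ literals.

Let $\T$ compute $\mu$, and let $\T'$ be the DT on $\F$ obtained by fixing
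$x_0=1$. For $\y$ as above, the path of $\y$ in $\T'$ contains a term of $\Phi$.
If this path has at most $n-s$ literals, then $V_s(\y)\ge1$ with respect to
$\T'$. Almost all points are sparse and regular for $\T'$, so by
Lemma~\ref{lem:tree} and Markov's inequality, almost all have $V_s(\y)<1$. Hence
$d_\T(1,\y)>n-s$ for almost all $\y$.

Finally, complementing all the edge labels and classes of $\T$ gives another DT
for $\mu$. Applying the above to that tree settles the points with $x_0=0$. \qed
\end{proof}

In this construction $\Ex|\Phi|\le t\,(n/(a-k))^k\le t\,3^k$. By Markov's
inequality, we may also require $|\Phi|\le t\,3^{k+1}$, at the cost of a factor
$3$ in the fraction $2n^{-s}+n^{-3}$. So for $k=O(\log n)$, the classifier can be
given by a monotone formula of polynomial size.

\paragraph{Averages.}
The exceptional points of Proposition~\ref{prop:typical} may dominate $\Ca$, so
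for averages we turn to the signed model. There, a path may entail class $1$
without containing a term, because several terms can cover its subcube jointly.
The local lemma shows that short paths rarely do so.

\begin{proof}[of Proposition~\ref{prop:average}]
Use the signed model. Let $s^*=\lceil(n/k)\log^2n\rceil\ge s$. In this proof $u$
ranges over $s\le u\le\min(s^*,n-1)$, so that $\ell\le m\le\log^2n+1$. Put
$\theta=(1+1/m)/2<1$, and note that $\theta^j\le e\,2^{-j}$ for $0\le j\le m$.

\smallskip\noindent\emph{Choice of the formula.}
For $|U|=u$ and $i\in U$, let $Y(\x,U,i)$ be the sum of $\theta^{|\tau|_U}$ over
the $\tau\in\Phi$ that are live at $(\x,U)$, contain feature $i$, and have
$|\tau|_U>h$. Let $S$ be a uniformly random $k$-subset of $\F$. Conditioning on
$i\in S$ and applying (F1) to the other features,
\begin{align*}
  \Ex_\Phi Y(\x,U,i)
  &\le t\,\Ex_S\bigl[\mathbf{1}[i\in S]\,(1+1/m)^{|S\cap U|}\bigr]\\
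  &\le\frac{2tk}{n}\Bigl(1+\frac{u-1}{m(n-1)}\Bigr)^{k-1}
   \le\frac{2etk}{n}\le6t\,2^{-\ell}.
\end{align*}
Each summand of $Y$ is at most $e\,2^{-h}$. By (F2) and~\eqref{eq:small}, except
with probability $n^{-3u}$,
\[
  Y(\x,U,i)\le12t\,2^{-\ell}+6e\,m\,2^{-\eps m}\ln n\le\frac1{4m}.
\]
The last step uses $\ell=\omega(\log\log n)$ and $\ell\le m\le\log^2n+1$. Call
$\x$ \emph{good} if it is sparse, $g(\x)=1$, and $Y(\x,U,i)\le1/(4m)$ for all
$u$, $U$ and $i$. There are at most $n^{2u}$ pairs $(U,i)$ for each $u$. By
Lemma~\ref{lem:count} and~\eqref{eq:zero}, each point fails to be good with
probability at most $4n^{-s}+n^{-3}\le2n^{-3}$. Fix $\Phi$ for which at most a
fraction $2n^{-3}$ of the points are not good.

\smallskip\noindent\emph{A condition that forces a long path.}
Let $\T$ compute $g$. We claim that if $\x$ is good and $V_u(\x)\le1/(12m)$, then
$d_\T(\x)>n-u$.

Let $U=U_u(\x)$. Keep the values of $\x$ outside $U$, and redraw the values in
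$U$ uniformly. For each $\tau\in\Phi$ that is live at $(\x,U)$, let $A_\tau$ be
the event that the new point satisfies $\tau$, and let
$\xi_\tau=\theta^{|\tau|_U}$. Since $V_u(\x)<1$, every live term has
$|\tau|_U\ge1$, and so $\xi_\tau<1$. For each $i\in U$, the sum of $\xi_\tau$
over the live terms containing feature $i$ is at most
\[
  Y(\x,U,i)+e\,V_u(\x)\le\frac1{2m}.
\]
The product of $1-\xi_\tau$ over these terms is therefore at least $1-1/(2m)$.
Grouping the neighbours of $\tau$ by a shared feature in $U$, we obtain
\[
  \xi_\tau\prod_{\tau'\sim\tau}(1-\xi_{\tau'})
  \ge\Bigl(\theta\Bigl(1-\frac1{2m}\Bigr)\Bigr)^{|\tau|_U}
  \ge2^{-|\tau|_U}=\Pr[A_\tau],
\]
because $(1+1/m)(1-1/(2m))\ge1$ for $m\ge1$. By (F4), some point that agrees with
$\x$ outside $U$ satisfies no live term. It satisfies no other term of $\Phi$
either, so its class is $0$. Since $g(\x)=1$, the path of $\x$ must test a
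feature of $U$, which proves the claim.

\smallskip\noindent\emph{Averaging.}
By the claim, Lemma~\ref{lem:tree} and Markov's inequality,
\[
  \Pr\nolimits_\x[d_\T(\x)\le n-u]\le2n^{-3}+12\,m(u)\,e^{-\eps^2m(u)/5}.
\]
For $u=s$, this is $(\log n)^{-\omega(1)}$. If $s^*<n$, then for $u=s^*$ it is at
most $n^{-2}$. If $s^*\ge n$, then $d_\T(\x)<n-s^*$ is impossible. In both cases,
\[
  \Ex_\x[n-d_\T(\x)]
  \le s+s^*\Pr[d_\T(\x)\le n-s]+n\Pr[d_\T(\x)<n-s^*]
  \le s+o(n/k).
\]
Thus $g$ is not constant and $\Da(g)\ge n-(1+o(1))s$. Every good point satisfies
a term of size $k$, so $\Ca(g)\le k+2n^{-2}\le k+1$. \qed
\end{proof}

\section{Constructing DTs with Short Paths} \label{sec:upper}

This section builds, for an arbitrary classifier, DTs that match the bounds of
Section~\ref{sec:lower}. Testing features in random order reveals most of a
smallest explanation of the input, although the tree does not know which literals
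belong to it. Once only $h$ of them are missing, repeated guessing ends the path
after about $2^h$ further tests. Algorithm~\ref{alg:tree} combines the two steps.

\begin{algorithm}[ht]
\DontPrintSemicolon
$R\gets\emptyset$ \tcp*{literals read so far}
\While{\textnormal{true}}{
  \eIf{\textnormal{for some term $E$ on untested features, with $0\le|E|\le h$,
       the term $R\cup E$ entails a class $\pi$}}{
    \emph{Trial:} take the first such $E$ in a fixed order\;
    test its features one at a time, adding the results to $R$, until a literal
    of $E$ fails or all of them have been tested\;
    \lIf{\textnormal{no literal failed}}{\Return $\pi$}
  }{
    \emph{Scan:} test the first untested feature in $\sigma$, adding the result
    to $R$\;
  }
}
\caption{The DT for a classifier $\mu$, an integer $h\ge1$ and an ordering
$\sigma$ of $\F$} \label{alg:tree}
\end{algorithm}

\begin{proposition} \label{prop:upper}
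Let $\mu$ be a classifier, let $h\ge1$ be an integer, and let $h'=h-h^{3/4}$.
\begin{enumerate}
\item[(a)] $\Da(\mu)\le n\,\Ex_\x\bigl(1-h/c_\mu(\x)\bigr)^++2^{h+1}$.
\item[(b)] Some DT $\T$ computing $\mu$ satisfies
  $d_\T(\x)\le n\bigl(1-h'/c_\mu(\x)\bigr)^++2^{h+1}\sqrt h+1$ for all but a
  fraction $2/\sqrt h$ of the points.
\end{enumerate}
\end{proposition}

\begin{proof}
Each iteration of Algorithm~\ref{alg:tree} returns an entailed class or tests a
new feature, and $E=\emptyset$ qualifies once all features are tested. So the
algorithm describes a DT $\T_\sigma$ that computes $\mu$.

Let $Q_\sigma(\x)$ be the number of tests made during trials. Fix $\sigma$ and
let $\x$ be random. Conditioned on the past, a trial ends the path with
probability at least $2^{-h}$, and its expected number of tests is at most
$1+\frac12+\frac14+\dots=2$. The expected number of trials is thus at most $2^h$,
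and
\begin{equation} \label{eq:trials}
  \Ex_\x\,Q_\sigma(\x)\le2^{h+1}.
\end{equation}

Next fix $\x$, and let $S$ be the set of features of a PI-explanation of $\x$ of
size $j=c_\mu(\x)$. A scan happens only when more than $h$ features of $S$ are
untested, as otherwise the untested part of this explanation would qualify as
$E$. If $j\le h$, there are no scans, and we put $P_\sigma(\x)=0$. If $j>h$, let
$P_\sigma(\x)$ be the position in $\sigma$ of the $(j-h)$-th element of $S$. At
each scan, one of the first $j-h$ elements of $S$ is untested, so the scanned
feature has position at most $P_\sigma(\x)$. In both cases,
\[
  d_{\T_\sigma}(\x)\le P_\sigma(\x)+Q_\sigma(\x).
\]

Now let $\sigma$ be uniformly random. For $j>h$, since $j\le n$,
\[
  \Ex_\sigma P_\sigma(\x)=(j-h)\,\frac{n+1}{j+1}\le n\Bigl(1-\frac hj\Bigr).
\]
Averaging over $\x$ and choosing the best $\sigma$ proves (a).

For (b), let $j>h$ and $u=\lfloor h'n/j\rfloor$. The number of elements of $S$
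among the last $u$ positions of $\sigma$ is hypergeometric, with mean at most
$h'$ and variance at most $h$. By Chebyshev's inequality, it exceeds $h$ with
probability at most $1/\sqrt h$. When it does not, we have
$P_\sigma(\x)\le n-u\le n(1-h'/j)+1$. By~\eqref{eq:trials}, for each $\sigma$ at
most a fraction $1/\sqrt h$ of the points have $Q_\sigma(\x)>2^{h+1}\sqrt h$.
Hence some $\sigma$ has at most a fraction $2/\sqrt h$ of exceptional points.
\qed
\end{proof}

The proof also explains Example~\ref{ex:pairs}. With $h=k$, the points with
$c_\mu(\x)\le k$ cause no scans. By~\eqref{eq:trials}, those among them whose
path has at least $L$ literals cover at most a fraction $2^{k+1}/L$ of feature
space. Explanations of constant size, as in~\cite{iim20}, can therefore force
paths of growing length only on a vanishing fraction of the points. Forcing
linear length on a constant fraction requires $k\ge\log n-O(1)$.

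\section{Tight Bounds on Redundancy} \label{sec:tight}

We now combine Sections~\ref{sec:lower} and~\ref{sec:upper}. For real $h,j>0$ and
$K\ge2h$,
\begin{equation} \label{eq:tangent}
  \Bigl(1-\frac hj\Bigr)^+\le1-\frac{2h}K+\frac{hj}{K^2},
\end{equation}
because $1/j+j/K^2\ge2/K$ and the right-hand side is non-negative. The choices
$K=\sqrt{nh}$ (for $h\le n/4$) and $K=2h$ give
\begin{equation} \label{eq:two}
  n\Bigl(1-\frac hj\Bigr)^+\le n-2\sqrt{nh}+j
  \qquad\text{and}\qquad
  n\Bigl(1-\frac hj\Bigr)^+\le\frac{nj}{4h}.
\end{equation}
Both proofs below use the values
\begin{align*}
  k_1&=\bigl\lceil\sqrt{(n\log n)/2}\,\bigr\rceil, &
  \eta_1&=\lfloor\tfrac12\log n-\log\log n\rfloor,\\
  k_2&=\lceil2\log n\rceil, &
  \eta_2&=\lfloor\log n-2\log\log n\rfloor .
\end{align*}
Both $k_1$ and $k_2$ satisfy the hypotheses of Propositions~\ref{prop:typical}
and~\ref{prop:average}, and
\begin{equation} \label{eq:opt}
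  k_1+\Delta(n,k_1)=(1+o(1))\sqrt{2n\log n},
  \qquad
  \Delta(n,k_2)=(\tfrac12+o(1))\,n .
\end{equation}

\paragraph{Almost all points.}
In the lower bounds of the next theorem, all the PI-explanations of almost every
point have the same size. The theorem therefore holds for both the
path-restricted and the path-unrestricted explanations of~\cite{iim20}.

\begin{theorem} \label{thm:typical}
\begin{enumerate}
\item[(a)] There is a balanced monotone classifier $\mu$ on $n$ features such
  that every DT $\T$ computing it satisfies, for almost all $\x$,
  \[
    d_\T(\x)-c_\mu(\x)\ge n-(1+o(1))\sqrt{2n\log n}.
  \]
  Every classifier has a DT in which this difference is at most
  $n-(1-o(1))\sqrt{2n\log n}$ for almost all $\x$.
\item[(b)] There is a balanced monotone classifier $\mu$ on $n$ features such
  that every DT $\T$ computing it satisfies, for almost all $\x$,
  \[
    d_\T(\x)/c_\mu(\x)\ge(1-o(1))\,\frac n{4\log n}.
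  \]
  Every classifier has a DT in which this ratio is at most
  $(1+o(1))\,n/(4\log n)$ for almost all $\x$.
\item[(c)] Proposition~\ref{prop:typical} is tight for each $k$ in its range:
  every classifier $\mu$ has a DT $\T$ in which almost all $\x$ satisfy
  $c_\mu(\x)>k$ or $d_\T(\x)\le n-(1-o(1))\Delta(n,k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds in (a) and (b) follow from Proposition~\ref{prop:typical}
and~\eqref{eq:opt}, with $k=k_1$ and $k=k_2$ respectively.

The upper bounds follow from Proposition~\ref{prop:upper}(b). In each case
$h\to\infty$, so that $h'=(1-o(1))h$ and $2/\sqrt h=o(1)$. For (a), take
$h=\eta_1$ and apply the first inequality of~\eqref{eq:two} to $h'$; here
$2^{h+1}\sqrt h=o(\sqrt n)$. For (b), take $h=\eta_2$ and apply the second
inequality of~\eqref{eq:two} to $h'$; here $2^{h+1}\sqrt h=o(n/\log n)$ and
$c_\mu(\x)\ge1$. For (c), take $h=\lfloor\log(n/k)\rfloor\le k$. If
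$c_\mu(\x)\le k$, then $n(1-h'/c_\mu(\x))^+\le n-h'n/k$, and
$2^{h+1}\sqrt h\le2(n/k)\sqrt h=o(\Delta(n,k))$. \qed
\end{proof}

\paragraph{Average path length.}
Let $M(n,k)$ be the maximum of $\Da(\mu)$ over the classifiers on $n$ features
with $\Ca(\mu)\le k$. This trade-off has two regimes, which meet at $k=2\log n$.

\begin{theorem} \label{thm:average}
\begin{enumerate}
\item[(a)] Over all classifiers on $n$ features,
  \begin{align*}
    \max_\mu\,\bigl(\Da(\mu)-\Ca(\mu)\bigr)&=n-(1+o(1))\sqrt{2n\log n},\\
    \max_\mu\,\Da(\mu)/\Ca(\mu)&=(1+o(1))\,\frac n{4\log n}.
  \end{align*}
\item[(b)] If $k\to\infty$ and $k\le2\log n$, then
  $M(n,k)=(1+o(1))\,kn/(4\log n)$.
\item[(c)] If $k\ge2\log n$ and $\log(n/k)=\omega(\log\log n)$, then
  $M(n,k)=n-(1+o(1))\Delta(n,k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The lower bounds follow from Proposition~\ref{prop:average}
and~\eqref{eq:opt}, with $k=k_1$ and $k=k_2$. By
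Proposition~\ref{prop:upper}(a) and~\eqref{eq:two}, every classifier satisfies
\[
  \Da\le n-2\sqrt{n\eta_1}+\Ca+2^{\eta_1+1}
  \qquad\text{and}\qquad
  \Da\le\frac{n\,\Ca}{4\eta_2}+2^{\eta_2+1}.
\]
Since $\Ca\ge1$, these give the upper bounds.

(b) The upper bound follows from (a). For the lower bound, let
$r=\lceil\log n\rceil$. Proposition~\ref{prop:average} gives a classifier $g$ on
$n-r$ features with $\Ca(g)\le2\log n+2$ and $\Da(g)\ge(1/2-o(1))n$. Let $\alpha$
be the largest multiple of $2^{-r}$ that does not exceed $(k-2)/(2\log n+2)$.
Then $0<\alpha<1$ and $\alpha=(1-o(1))k/(2\log n)$. Read the other $r$ features
as the binary digits of an integer $w$. Define $\mu(w,\y)=g(\y)$ if
$w<\alpha2^r$, and $\mu(w,\y)=0$ otherwise. Comparing $w$ with $\alpha2^r$ from
the most significant digit takes at most two digits on average, so
$\Ca(\mu)\le2+\alpha\,\Ca(g)\le k$. Fixing any $w<\alpha2^r$ in a DT for $\mu$
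yields a DT for $g$. Hence
$\Da(\mu)\ge\alpha\,\Da(g)\ge(1-o(1))\,kn/(4\log n)$.

(c) For the lower bound, apply Proposition~\ref{prop:average} with
$\lfloor k\rfloor-1$ in place of $k$. For the upper bound, take
$h=\lfloor\log(n/k)\rfloor$ and $K=k\ge2h$ in~\eqref{eq:tangent}. If
$\Ca(\mu)\le k$, then Proposition~\ref{prop:upper}(a) gives
$\Da(\mu)\le n(1-h/k)+2^{h+1}\le n-\Delta(n,k)+3n/k$. \qed
\end{proof}

\section{Conclusions} \label{sec:conc}

Explanation redundancy can affect almost all predictions of a classifier,
whichever DT represents it. For binary features and the uniform distribution,
this paper determines how large the effect can be: $n-(1+o(1))\sqrt{2n\log n}$
literals, or a factor of $(1+o(1))\,n/(4\log n)$. The values are the same for
almost all points and on average. Since the lower bounds cover every DT that
computes the classifier, they apply to trees that are optimal for size, for depth
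or for any other criterion.

The extremal classifiers are obtained by a random choice, and it remains open to
find explicit ones. The upper bounds concern path length only, and no claim is
made that the trees of Algorithm~\ref{alg:tree} are small or can be built
efficiently.

\end{document}
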